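\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\ind}{\mathbf{1}}

\title{No Tractable Loss Matches the Greedy Algorithm:\\
Lower Bounds for Decision-Focused Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentiable greedy methods train predictors with non-convex losses, and training can stall at poor local optima. We ask whether some other loss can be minimized globally and still carry the $(1-1/\e)$ guarantee of the greedy algorithm. In the value oracle model, the answer is no. Take any loss that can be evaluated and minimized with polynomially many queries to unbiased observations of a monotone submodular function on $n$ elements, and any rule that turns predictions into sets. We prove that a prediction with excess risk $\Delta$ can miss the greedy guarantee by $\Omega(\log^{-6}(1/\Delta))$, down to $\Delta=2^{-n^{\Omega(1)}}$. Nothing is assumed about the convexity, smoothness, or dimension of the loss. We also give instances on which the smoothed greedy algorithm is nearly optimal, while a prediction with exponentially small excess risk obtains only about a $1-1/\e$ fraction of its value. It follows that efficient convex surrogates need exponentially large regret constants at the greedy ratio, and that efficiently evaluable smooth losses with polynomial regret constants at this ratio have spurious near-stationary points.
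\end{abstract}

\section{Introduction}\label{sec:intro}
In budget allocation, recommendation, and summarization, a set must often be chosen before its utility is known. We study the problem
\begin{equation}\label{prob:main}
\mathop{\mathrm{maximize}}_{X\subseteq V}\quad f_D(X):=\E_{g\sim D}[g(X)]
\qquad \text{subject to}\quad |X|\le K,
\end{equation}
where $|V|=n$, the distribution $D$ describes the observed utility $g$ given the available features, and the mean $f_D$ is monotone and submodular. In decision-focused learning \cite{wilder}, a model maps the features to a prediction $u$, and a decoder maps $u$ to a set. The model is trained by minimizing the average of a loss $\ell(u,g)$.

Following Tschiatschek et al.\ \cite{tschiatschek}, Sakaue \cite{sakaue} showed how to train through the greedy algorithm. The \textsc{Smoothed Greedy} algorithm of that paper keeps the $(1-1/\e)$ guarantee up to an additive term, and the gradient of its expected utility has an unbiased estimator. The guarantee, however, concerns the function handed to the algorithm and says nothing about the outcome of training. The loss is non-convex, some runs reported in \cite{sakaue} ended in poor local optima, and avoiding these was left as an open problem.

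The usual remedy is to change the loss. For linear objectives there are convex surrogates whose excess risk controls the decision quality \cite{elmachtoub,honguyen}. For coverage functions a concave relaxation does so with ratio exactly $1-1/\e$ \cite{karimi}. More generally, one might hope for a non-convex loss whose local minima are all global. This leads to two questions.

\begin{center}
\it Can a loss be minimized globally and also certify the greedy guarantee?\\[3pt]
Can such a loss compete with the greedy algorithm when the latter is nearly optimal?
\end{center}

Hardness of approximation does not settle either question, because the required solutions are easy to find. Running the greedy algorithm on sample averages gives expected value $(1-1/\e)\OPT-\eta$ with $\mathrm{poly}(n,1/\eta)$ queries. The issue is whether this computation can be expressed as tractable risk minimization.

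\textbf{Our contribution} is a negative answer to both questions in the value oracle model. The results hold for every prediction space and every decoder, and use no complexity assumption.

\begin{description}
\item[Locked chains] We give a method for proving lower bounds against all tractable losses at once. It uses instances with $T$ levels, each of which becomes visible only after the previous one has been learned. The amount by which a tractable loss rewards knowledge of a level is essentially halved from each level to the next.
\item[Lower bounds] For every efficient loss, excess risk $\mathrm{O}(2^{-T})$ is compatible with missing the $(1-1/\e)$ guarantee by $\Omega(T^{-6})$, for $T$ up to $n^{1/50}$ (Theorem~\ref{thm:worst}). On other instances, \textsc{Smoothed Greedy} is nearly optimal, and excess risk $2^{-\Omega(\sqrt n)}$ is compatible with losing a constant factor (Theorem~\ref{thm:gap}).
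\item[Applications] An efficient convex surrogate for the ratio $1-1/\e$ has regret constant $2^{n^{\Omega(1)}}$. Moreover, an efficiently evaluable smooth loss that certifies this ratio at inverse-polynomial excess risk has near-stationary points far from optimal in risk. No choice of smoothing, regularizer, or parameterization removes them.
\end{description}

\subsection{Related work}
The greedy algorithm achieves the ratio $1-1/\e$ \cite{nwf}, which is optimal with polynomially many value queries \cite{nw}. Stationary points of the multilinear extension achieve $1/2$ \cite{hassani}, and those of a non-oblivious potential achieve $1-1/\e$ \cite{filmus,zhang}. Ross et al.\ \cite{ross} obtain the greedy ratio for contextual prediction through a sequence of losses that change during training. None of these works gives a single loss with a tractable global minimum.

Bounds relating surrogate risk to decision quality are standard in classification \cite{bartlett}. Osokin et al.\ \cite{osokin} stressed that their constants can be exponentially large in structured prediction. Lower bounds for convex surrogates have been derived from their dimension \cite{ramaswamy,finocchiaro} and from statistical query hardness \cite{feldman}. Cameron et al.\ \cite{cameron} separated end-to-end learning from prediction of mean parameters.

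Two earlier ideas are essential to our proofs. The layered penalty in Theorem~\ref{thm:worst} adapts the adaptivity lower bound of Li, Liu, and Vondr\'ak \cite{llv}. Alternating a convexity argument with an indistinguishability argument over many levels comes from the work of Dughmi and Vondr\'ak \cite{dv} on truthful mechanisms. Appendix~\ref{sec:comparison} explains why those results do not imply ours.

\subsection{Notation and definition}
An \emph{objective} is a monotone submodular function $f:2^V\to[0,1]$ with $f(\emptyset)=0$. An \emph{observation} is any function $g:2^V\to[0,1]$. An \emph{instance} is a finitely supported distribution $D$ of observations whose mean $f_D$ is an objective. It is \emph{pure} if every observation in its support is an objective. We write $\OPT(D)=\max_{|X|\le K}f_D(X)$. We omit features, since a lower bound for one fixed feature vector also applies to the contextual problem.

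A \emph{loss} assigns a number $\ell(u,g)\in[0,1]$ to each observation $g$ and each $u$ in an arbitrary nonempty set $\U$. A \emph{decoder} assigns to each $u$ a random set $\dec(u)$ of size at most $K$. The risk, minimum risk, and excess risk are
\[
L_D(u)=\E_{g\sim D}[\ell(u,g)],\qquad R(D)=\inf_{u\in\U}L_D(u),\qquad \exc_D(u)=L_D(u)-R(D).
\]
For example, in \cite{sakaue} the prediction $u$ is the parameter of a submodular model, and up to a constant shift $\ell(u,g)=1-\E[g(S)]$, where $S$ is the output of \textsc{Smoothed Greedy} on that model. We use the entropy-regularized version of this algorithm. At temperature $\tau$, it picks each next element with probability proportional to $\exp(\text{marginal gain}/\tau)$.

\begin{defn}[Tractable loss]\label{def:tractable}
A loss is $(Q,\varepsilon)$-tractable if some randomized algorithm does the following for every instance $D$. Given independent $g_1,g_2,\ldots\sim D$, it reads at most $Q$ values $g_j(X)$, choosing $j$ and $X\subseteq V$ adaptively. It then returns a number in $[0,1]$ whose expectation is within $\varepsilon$ of $R(D)$. A family of losses, one for each $n$ and $K$, is efficient if it is $(\mathrm{poly}(n,1/\varepsilon),\varepsilon)$-tractable for all $\varepsilon>0$.
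\end{defn}

This requirement is weaker than being able to minimize and evaluate the loss. Suppose a training algorithm returns $u$ with expected excess risk at most $\varepsilon$, and $\ell(u,g)$ has a $[0,1]$-valued unbiased estimator. Applying the estimator to one new observation satisfies Definition~\ref{def:tractable}, with $Q$ the total number of queries. Running time is unrestricted.

\section{Locked chains}\label{sec:chains}
We describe the structure shared by both lower bounds. Complete proofs of the lemmas and theorems are in Appendix~\ref{sec:proofs}.

Fix positive integers $T,M,w$ with $TMw\le n/2$, and let $K\le n/2$. Draw pairwise disjoint $w$-element sets $W_{t,i}\subseteq V$ uniformly at random, for $1\le t\le T$ and $1\le i\le M$. We call $W_{t,1},\dots,W_{t,M}$ the \emph{pieces} of level $t$, and let $\W_t$ be the list of pieces of levels at most $t$. Put
\[
Z_0=\emptyset,\qquad Z_t=W_{t,1}\cup\dots\cup W_{t,M},\qquad V_t=V\setminus(Z_1\cup\dots\cup Z_{t-1}).
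\]
Finally, draw a uniformly random $K$-element set $O\subseteq V_{T+1}$.

Each observation carries one \emph{hint} per level. A hint of level $t$ is a pair $(Y_t,Y_t')$ of $w$-element subsets of $V_t$. The set $Y_t'$ is always uniformly random, while $Y_t$ depends on a \emph{mode}:
\begin{itemize}
\item in mode $0$, the set $Y_t$ is uniformly random;
\item in mode $i\in\{1,\dots,M\}$, we have $Y_t=W_{t,i}$;
\item in mode $*$, we use mode $0$ with probability $1/2$ and each mode $i\ge1$ with probability $1/(2M)$.
\end{itemize}
Given the pieces, all these draws are independent of each other and of $O$.

A \emph{chain} specifies functions $g^1,\dots,g^T,g^\star$. Each $g^t$ is an objective determined by $\W_{t-1}$ and the hints of levels at most $t$. The function $g^\star$ is an observation determined by $\W_T$, $O$, and all the hints. Let $D^\star$ be the distribution of $g^\star$ given $(\W_T,O)$, with every hint in mode $*$.

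The next definition says that one piece of a level is not enough to see beyond that level.

\begin{defn}[Locked chain]
A chain is $p$-locked if it satisfies (L1) and at least one of (L2a) and (L2b).
\begin{description}
\item[(L1)] Let $t<T$. Fix $\W_{t-1}$, the hints of levels at most $t$, one piece of level $t$, and $X\subseteq V$. Over the other pieces of level $t$ and a mode-$0$ hint of level $t+1$, we have $\Pr[g^{t+1}(X)\ne g^t(X)]\le p$.
\item[(L2a)] The distribution $D^\star$ is always an instance. For any fixed $\W_T$, hints, and $X$, we have $\Pr[g^\star(X)\neq g^T(X)]\le p$ over $O$.
\item[(L2b)] The function $g^\star$ is always an objective. For any fixed $\W_{T-1}$, hints, one piece of level $T$, and $X$, we have $\Pr[g^\star(X)\neq g^T(X)]\le p$ over the other pieces of level $T$ and $O$.
\end{description}
\end{defn}

An algorithm can collect all pieces of a level by looking at many observations. Nevertheless, a tractable loss is nearly minimized by a prediction that knows nothing about the last level.

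\begin{lem}\label{lem:chain}
Consider a $p$-locked chain and a $(Q,\varepsilon)$-tractable loss. There is a prediction $u$, depending only on $\W_{T-1}$, such that
\[
\E[\exc_{D^\star}(u)]\le 8\varepsilon+4Qp+2^{1-T}.
\]
Under (L2b), tractability on pure instances suffices.
\end{lem}

\begin{proof}[Proof sketch]
Truncate the chain at level $t$, keeping the earlier levels in mode $*$. Let $a_t$ and $b_t$ be the expected minimum risks when level $t$ is in mode $0$ and in mode $1$, respectively. Thus $a_t-b_t$ measures the reward for knowing a piece of level $t$. The minimum risk is concave in the distribution, and we use this twice. Splitting mode $*$ into its components hides level $t+1$ and gives $b_{t+1}\gtrsim(a_t+b_t)/2$. Averaging over the pieces of level $t$ also hides level $t+1$ and gives $a_{t+1}\lesssim a_t$. Hence the reward is halved at each level, up to a small additive error.
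\end{proof}

\section{Lower bounds}\label{sec:lower}
Our main theorem concerns the worst-case guarantee of the greedy algorithm.

\begin{thm}\label{thm:worst}
Let $T$ be a sufficiently large integer, $n\ge T^{50}$, $\eta=(10T)^{-6}$, and $K=\lfloor\eta^2n/4\rfloor$. For every $(2^{\sqrt n},\varepsilon)$-tractable loss and every decoder, there are an instance $D$ and a prediction $u$ with
\[
\exc_D(u)\le16(\varepsilon+2^{-T})
\qquad\text{and}\qquad
\E[f_D(\dec(u))]\le(1-1/\e)\OPT(D)-\eta .
\]
Every observation of $D$ is monotone and differs from $f_D$ by at most $T^{-3}$ on every set.
\end{thm}

\begin{proof}[Proof sketch]
We start from a function for which $1-1/\e$ is essentially tight: the hidden set $O$ has value about $1$, and sets chosen without knowing $O$ have value about $1-1/\e$. At level $t$ we penalize sets that use $Y_t$ more heavily than the pieces of level $t-1$. This term is invisible to a query that cannot avoid at least two pieces of level $t-1$. The set $Y_t'$ contributes with the opposite sign and cancels the mode-$0$ hints in expectation. The mean penalty then does not involve $O$, which keeps the mean function submodular. A set escapes the penalty only if it nearly avoids all of $Z_1,\dots,Z_T$. The prediction from Lemma~\ref{lem:chain} does not know $Z_T$, so its decoded set pays the penalty.
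\end{proof}

For an efficient loss we may take $\varepsilon=2^{-T}$. Excess risk $\Delta=2^{5-T}$ then allows a shortfall of $\Omega(\log^{-6}(1/\Delta))$. The greedy algorithm, by contrast, has a shortfall that decays polynomially in its number of queries.

The second theorem compares the two approaches on the same instance. Here the gap is a constant, and every observation is monotone and submodular.

\begin{thm}\label{thm:gap}
For every $\eta\in(0,1/20]$ there is $c>0$ such that the following holds for all large $n$ and $K=\lfloor\eta^2n/4\rfloor$. For every loss that is $(2^{c\sqrt n},\varepsilon)$-tractable on pure instances and every decoder, there are a pure instance $D$ and a prediction $u$ with
\[
\exc_D(u)\le16(\varepsilon+2^{-c\sqrt n})
\qquad\text{and}\qquad
\E[f_D(\dec(u))]\le1-1/\e+3\eta .
\]
On $f_D$, both the greedy algorithm and \textsc{Smoothed Greedy} at any temperature $\tau\le n^{-4}$ obtain expected value at least $1-4\eta$.
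\end{thm}

\paragraph{Scope}
The theorems limit what small risk can certify. They do not say that every training algorithm returns a bad prediction. They also do not exclude efficient losses for a fixed ratio below $1-1/\e$, and we have not optimized the exponents.

In Theorem~\ref{thm:worst} the mean is exactly submodular, but individual observations need not be. If the loss is affine in $g$, as in \cite{sakaue,wilder}, its risk depends only on the mean, and the bad instance can be replaced by the noise-free point mass at $f_D$. For non-affine losses restricted to pure instances, we prove only Theorem~\ref{thm:gap}.

\section{Applications}\label{sec:applications}

\subsection{Convex surrogates}
Suppose that $\U$ is a closed convex subset of a Euclidean space with diameter $\mathrm{poly}(n)$, and that $L_D$ is convex for every instance. Suppose also that $\mathrm{poly}(n)$ queries give unbiased estimators of the risk and of a subgradient, with values in $[0,1]$ and of norm $\mathrm{poly}(n)$, respectively. Projected stochastic gradient descent then makes the loss efficient. The following bound therefore covers all such surrogates, in any dimension.

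\begin{cor}\label{cor:convex}
Suppose an efficient family of losses and its decoders satisfy
\[
\E[f_D(\dec(u))]\ge(1-1/\e-\delta)\OPT(D)-C\sqrt{\exc_D(u)}
\]
for all $K$, $D$, and $u$, where $C$ and $\delta\ge0$ may depend on $n$. For large $n$ and sufficiently small $\delta$,
\[
C\ge 2^{\Omega(\min\{\delta^{-1/6},\,n^{1/50}\})}.
\]
In particular, $\delta=0$ forces $C=2^{n^{\Omega(1)}}$, and $C=\mathrm{poly}(n)$ forces $\delta=\Omega(\log^{-6}n)$.
\end{cor}

\begin{proof}
Let $T$ be the largest integer with $T\le n^{1/50}$ and $\eta:=(10T)^{-6}\ge2\delta$. For large $n$ the loss is $(2^{\sqrt n},2^{-T})$-tractable. Theorem~\ref{thm:worst} and $\OPT(D)\le1$ give $\eta\le\delta+C\,2^{(5-T)/2}$. Hence $C\ge(\eta/2)\,2^{(T-5)/2}=2^{\Omega(T)}$.
\end{proof}

The same proof works with any fixed positive power of the excess risk.

\subsection{Local optima}
For convex $\U$, call $u$ \emph{$\sigma$-stationary} if $\langle\nabla L_D(u),u-v\rangle\le\sigma$ for all $v\in\U$.

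\begin{cor}\label{cor:local}
Take $T,n,\eta,K$ as in Theorem~\ref{thm:worst}, and put $\Lambda=2^T$. Let $\U$ be a compact convex set of diameter at most $\Lambda$, and let every $\nabla L_D$ be $\Lambda$-Lipschitz. Suppose $\Lambda$ queries give unbiased estimators of $L_D(u)$ and $\nabla L_D(u)$, with values in $[0,1]$ and of norm at most $\Lambda$, respectively. Suppose that, for some $\Delta\ge2^{6-T}$ and all $D$ and $u$,
\[
\exc_D(u)\le\Delta\quad\Longrightarrow\quad\E[f_D(\dec(u))]>(1-1/\e)\OPT(D)-\eta .
\]
Then some instance has a $2^{-T}$-stationary point with excess risk greater than $\Delta/32$.
\end{cor}

\begin{proof}
Put $\sigma=2^{-T}$. At the current point $u$, estimate the gradient to within $\sigma/(4\Lambda)$, and choose $v\in\U$ to maximize the estimate of $\langle\nabla L_D(u),u-v\rangle$. If this maximum is at most $\sigma/2$, stop: $u$ is $\sigma$-stationary. Otherwise the true value is at least $\sigma/4$, and moving a fraction $\sigma/(4\Lambda^3)$ of the way to $v$ lowers the risk by at least $\sigma^2/(32\Lambda^3)$. There are thus at most $2^{\mathrm O(T)}$ steps. By Chebyshev's inequality, $2^{\mathrm O(T)}\le2^{\sqrt n}$ queries make all estimates accurate with probability at least $1-2^{-T}$.

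If the conclusion failed, evaluating the final point would make the loss $(2^{\sqrt n},\Delta/32+2^{-T})$-tractable. The prediction in Theorem~\ref{thm:worst} would have excess risk at most $\Delta/2+2^{5-T}\le\Delta$, a contradiction.
\end{proof}

With $T=\lfloor n^{1/50}\rfloor$ and $\Delta=1/\mathrm{poly}(n)$, this gives points that are stationary to exponential precision but suboptimal by an inverse polynomial.

\subsection{Approaches that remain available}
\paragraph{Harmless local optima}
Let $F$ be the multilinear extension of $f$, and put $\Phi_f(z)=\int_0^1s^{-1}\e^{s-1}F(sz)\,\mathrm ds$. Zhang et al.\ \cite{zhang} showed that every objective satisfies
\begin{equation}\label{eq:nonobl}
\langle\nabla\Phi_f(z),y-z\rangle\ge(1-1/\e)F(y)-F(z)\qquad(y,z\in[0,1]^V).
\end{equation}
Hence every stationary point of $\Phi_f$ on $P=\{z\in[0,1]^V:\sum_vz_v\le K\}$ has the greedy ratio. Corollary~\ref{cor:local} shows that one cannot also require all near-stationary points of such a loss to be near-global minima.

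\paragraph{Two observations per example}
Theorem~\ref{thm:worst} fails for losses of two independent observations $g,g'\sim D$. We use the idea of double sampling \cite{baird,casalaina}. Let $u=(z,h)$, where $h\in[0,1]^V$ and $z$ maximizes $\langle h,\cdot\rangle$ on $P$, and take the loss $\langle h-\nabla\Phi_g(z),h-\nabla\Phi_{g'}(z)\rangle$. Its risk is $\|h-\nabla\Phi_{f_D}(z)\|^2$. The minimum risk is always $0$, attained at a maximizer of $\Phi_{f_D}$. By \eqref{eq:nonobl}, risk $\Delta$ implies $F(z)\ge(1-1/\e)\OPT(D)-\sqrt{n\Delta}$. The obstruction thus depends on the risk being linear in $D$.

\paragraph{Structured objectives}
Our lower bounds treat observations as oracles. For explicitly given coverage functions, the convex approach of \cite{karimi} remains valid.

\section*{Broader Impact}
This work is theoretical. It shows that, for general submodular utilities, a nearly optimal training loss is limited evidence of decision quality. Systems trained in this way should be evaluated on their decisions. The hard instances are large and artificial, so the results do not predict failure on any particular dataset.

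\clearpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Comparisons with existing lower bounds}\label{sec:comparison}
Li, Liu, and Vondr\'ak \cite{llv} show that approaching $1-1/\e$ within $\eta$ takes $\eta^{-\Omega(1)}$ rounds of queries. This does not obstruct training, since gradient descent may use polynomially many rounds. Theorem~\ref{thm:worst} allows $2^{\sqrt n}$ fully adaptive queries. Splitting each layer into pieces and mixing them with uninformative hints is what turns $T$ layers into a factor $2^{-T}$.

Dughmi and Vondr\'ak \cite{dv} rule out constant approximations for truthful-in-expectation mechanisms with polynomially many value queries. In their setting, the quantity being optimized is the value of the returned lottery, less a payment. Here the loss may be nonlinear in the observation and unrelated to the value of the decoded set. Our induction therefore tracks differences of minimum risks and involves the decoder only at the end.

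Dimension bounds \cite{ramaswamy,finocchiaro} concern convex losses and their exact consistency, rather than their regret constants. The method of \cite{feldman} excludes convex formulations of problems that are hard for statistical query algorithms. It cannot apply here, because the greedy algorithm is itself an efficient statistical query algorithm for \eqref{prob:main}.

\section{Proofs of lower bounds}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:chain}}
Put $\xi=2\varepsilon+Qp$. We use two facts. First, $R$ is concave under mixtures of distributions, because it is an infimum of linear functions. The second is the following.

\begin{lem}\label{lem:couple}
Let $D$ and $D'$ be random instances from a class on which the loss is $(Q,\varepsilon)$-tractable. Suppose their sample sequences $(g_j)$ and $(g'_j)$ can be coupled so that, given the entire sequence $(g_j')$, each event $g_j(X)\ne g'_j(X)$ has probability at most $p$. Then $|\E R(D)-\E R(D')|\le\xi$.
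\end{lem}

\begin{proof}
Run the algorithm of Definition~\ref{def:tractable} on both sequences with the same random bits. The bits and $(g'_j)$ determine the queries of the second run. With probability at least $1-Qp$, the sequences agree on all these queries, and then the two runs coincide. The expected outputs thus differ by at most $Qp$. Each is within $\varepsilon$ of the corresponding expected minimum risk.
\end{proof}

To check the hypothesis, we may condition on any information that determines $(g_j')$.

Given the pieces, let $D_t(m)$ be the distribution of $g^t$ with level $t$ in mode $m$ and all earlier levels in mode $*$. Let $D_{t+1}(m,m')$ be the distribution of $g^{t+1}$ with levels $t$ and $t+1$ in modes $m$ and $m'$ and all earlier levels in mode $*$. These distributions and their mixtures are pure instances. Define
\[
a_t=\E R(D_t(0)),\qquad b_t=\E R(D_t(1)).
\]
The pieces of level $t$ have the same distribution given $\W_{t-1}$, so $\E R(D_t(i))=b_t$ for every $i\ge1$.

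\paragraph{Splitting a level}
For $t<T$ we have
\[
D_{t+1}(1)=\frac12D_{t+1}(0,1)+\frac1{2M}\sum_{i=1}^MD_{t+1}(i,1).
\]
For $m\in\{0,\dots,M\}$, couple samples of $D_{t+1}(m,1)$ and $D_t(m)$ by using the same pieces and hints. Condition on $\W_{t-1}$, on $W_{t,\max\{m,1\}}$, and on the hints of levels at most $t$ in all observations. This determines the samples of $D_t(m)$. The other pieces of level $t$ remain uniformly random. Given them, the hint $(W_{t+1,1},Y'_{t+1})$ of any one observation is distributed as a mode-$0$ hint. Thus (L1) and Lemma~\ref{lem:couple} apply, and concavity gives
\begin{equation}\label{eq:split}
b_{t+1}\ge\tfrac12(a_t+b_t)-\xi .
\end{equation}

\paragraph{Averaging a level}
Let $\bar D$ be the average of $D_{t+1}(0)$ over the pieces of level $t$, given $\W_{t-1}$. Concavity gives $a_{t+1}\le\E R(\bar D)$. Each sample of $\bar D$ is generated with its own independent pieces of level $t$. Its set $Y_t$ is therefore uniform in $V_t$, whichever mode is selected, and independent of $Y_t'$ and the earlier hints. Replacing $g^{t+1}$ by $g^t$ thus yields independent samples of $D_t(0)$.

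Condition on $\W_{t-1}$ and, for each observation, on its hints of levels at most $t$, its selected mode $m$ at level $t$, and its piece $W_{t,\max\{m,1\}}$. Again (L1) and Lemma~\ref{lem:couple} apply, so
\begin{equation}\label{eq:average}
a_{t+1}\le a_t+\xi .
\end{equation}

Subtracting \eqref{eq:split} from \eqref{eq:average} gives $a_{t+1}-b_{t+1}\le\frac12(a_t-b_t)+2\xi$. Since $a_1-b_1\le1$,
\begin{equation}\label{eq:decay}
a_T-b_T\le2^{1-T}+4\xi .
\end{equation}

\paragraph{The last level}
Let $\bar D^\star$ be the average of $D^\star$ over the pieces of level $T$ and $O$, given $\W_{T-1}$. It is an instance, and it is pure under (L2b). We claim that
\begin{equation}\label{eq:last}
\E R(\bar D^\star)\le a_T+\xi,\qquad \E R(D^\star)\ge\tfrac12(a_T+b_T)-\xi .
\end{equation}

The probability bound in (L2a) implies the one in (L2b). In either case, the coupling used for \eqref{eq:average} therefore works with $t=T$ and with $g^\star$ in place of $g^{t+1}$, each observation now having its own $O$. This proves the first inequality.

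Under (L2b), split level $T$ of $D^\star$ into the modes $0,\dots,M$. All components are pure instances, and the coupling used for \eqref{eq:split} compares them with $D_T(0),\dots,D_T(M)$. This proves the second inequality. Under (L2a), first couple $D^\star$ with $D_T(*)$, conditioning on all pieces and hints. This gives $\E R(D^\star)\ge\E R(D_T(*))-\xi$, and concavity gives $\E R(D_T(*))\ge\frac12(a_T+b_T)$.

Finally, for each $\W_{T-1}$ choose $u$ with $L_{\bar D^\star}(u)\le R(\bar D^\star)+2^{-T}$. Since risk is linear in the distribution, $\E L_{D^\star}(u)=\E L_{\bar D^\star}(u)$. By \eqref{eq:decay} and \eqref{eq:last},
\[
\E[\exc_{D^\star}(u)]\le\tfrac12(a_T-b_T)+2\xi+2^{-T}\le4\xi+2^{1-T}.
\]
This is the stated bound. \qed

\subsection{Hiding an optimal set}
We use Hoeffding's inequality for sampling without replacement \cite{hoeffding} in the following form. If $A$ is a fixed subset of a finite set and $W$ is a uniformly random subset of fixed size, then
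\begin{equation}\label{eq:hoeffding}
\Pr\bigl[\,\bigl||A\cap W|-\E|A\cap W|\bigr|>\lambda\bigr]\le2\exp\bigl(-2\lambda^2/\min\{|A|,|W|\}\bigr).
\end{equation}

Call a set function a \emph{deficit} if it is nonnegative, nonincreasing, and supermodular. If $\chi$ is a deficit with $\chi(\emptyset)=1$, then $1-\chi$ is an objective. A nonnegative, nonincreasing, convex function of $|X\cap A|$ is a deficit. So is a product of deficits $\chi,\psi$. Indeed, with $X'=X\cup\{v\}$,
\[
\chi(X)\psi(X)-\chi(X')\psi(X')=(\chi(X)-\chi(X'))\psi(X)+\chi(X')(\psi(X)-\psi(X')),
\]
and all four factors on the right are nonnegative and nonincreasing in $X\subseteq V\setminus\{v\}$.

Let $\eta\in(0,1/20]$ and $K=\lfloor\eta^2n/4\rfloor\ge1$. Identify a set $X$ with the vector $x=\ind_X/K$. Write $x(A)=\sum_{v\in A}x_v$ and $r=x(V)$. Define
\[
\phi(X)=\max\{1-\eta r,0\}\,\e^{-r},\qquad
\beta(y)=\begin{cases}1&0\le y\le\eta,\\(1+\eta-y)\e^{y-\eta}&\eta\le y\le1.\end{cases}
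\]
The function $\beta$ is nonincreasing with values in $[0,1]$. It plants an optimum in the manner of \cite{nw}.

\begin{lem}\label{lem:plant}
Let $\pi:\R^V\to\R$ be twice continuously differentiable with $\pi(0)=0$. Suppose that $\pi$ and all its first and second partial derivatives are at most $1/4$ in absolute value.
\begin{enumerate}
\item[(i)] The function $1-\phi\cdot(1+\pi)$ is an objective.
\item[(ii)] If $|O|=K$ and $\pi$ does not depend on the coordinates in $O$, then $1-\phi\cdot(1+\pi)\,\beta(x(O))$ is an objective.
\item[(iii)] Let $O$ be a uniformly random $K$-element subset of a set of size at least $n/2$. For every $X$ with $\phi(X)\neq0$, we have $\Pr[x(O)>\eta]\le2\e^{-\eta^2K/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The function $\chi=\e^{-r}(1+\pi)$ is positive and satisfies
\[
\partial_v\chi=\e^{-r}(\partial_v\pi-1-\pi)\le0,\qquad
\partial_v\partial_{v'}\chi=\e^{-r}(1+\pi-\partial_v\pi-\partial_{v'}\pi+\partial_v\partial_{v'}\pi)\ge0 .
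\]
Hence it is a deficit, and so is its product with $\max\{1-\eta r,0\}$.

(ii) The function $\e^{-y}\beta(y)$ follows $\e^{-y}$ up to $\eta$ and then follows its tangent line. It is nonnegative, nonincreasing, and convex on $[0,1]$. Therefore
\[
\phi\cdot(1+\pi)\,\beta(x(O))=\max\{1-\eta r,0\}\cdot\bigl[\e^{-x(O)}\beta(x(O))\bigr]\cdot\chi(X\setminus O)
\]
is a product of three deficits. In both (i) and (ii), the product equals $1$ at $\emptyset$.

(iii) We have $|X|\le K/\eta$, so $\E[x(O)]\le2|X|/n\le\eta/2$. Apply \eqref{eq:hoeffding} with $\lambda=\eta K/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}
\paragraph{The chain}
Set
\[
M=T+1,\quad w=\Bigl\lfloor\frac n{2TM}\Bigr\rfloor,\quad \theta=\frac1{100T^2},\quad \gamma=\frac{\theta}{12T^3}=\frac1{1200T^5},\quad p=4^{-\sqrt n}.
\]
Since $n\ge T^{50}$, we have $\eta^2K\ge\eta^4n/5\ge10^{-25}T\sqrt n$. For large $T$, this implies
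\begin{equation}\label{eq:p}
2(T+2)\e^{-\eta^2K/2}\le p .
\end{equation}

Choose a twice continuously differentiable $h:\R\to[0,T+1]$ that vanishes on $(-\infty,\theta]$ and satisfies
\[
0\le h'\le1,\qquad |h''|\le2/\theta,\qquad h(y)\ge y-2\theta\quad(y\le T).
\]
For example, let $h'$ rise from $0$ to $1$ on $[\theta,2\theta]$, equal $1$ on $[2\theta,T]$, and fall to $0$ on $[T,T+1]$, using rescaled copies of $3s^2-2s^3$. Define
\[
H_s(x,Y)=h\bigl(T\,x(Y)-x(Z_{s-1})\bigr),\qquad
\pi^t(x)=\gamma\sum_{s=1}^t\Bigl(H_s(x,Y_s)-\tfrac12H_s(x,Y_s')\Bigr),
\]
and
\[
g^t=1-\phi\cdot(1+\pi^t),\qquad g^\star=1-\phi\cdot(1+\pi^T)\,\beta(x(O)).
\]
The linear forms inside $h$ have coefficients at most $T$ in absolute value. Hence
\[
|\pi^t|\le\gamma T(T+1),\qquad|\partial_v\pi^t|\le\tfrac32\gamma T^2,\qquad|\partial_v\partial_{v'}\pi^t|\le3\gamma T^3/\theta,
\]
and all three bounds are at most $1/4$. By Lemma~\ref{lem:plant}(i), each $g^t$ is an objective. Since $1-g^\star=(1-g^T)\beta(x(O))$, the function $g^\star$ is monotone with values in $[0,1]$.

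\paragraph{Condition (L1)}
Fix the data in (L1), with fixed piece $W_{t,i}$. If $\phi(X)=0$, both functions equal $1$ at $X$. Otherwise $|X|\le K/\eta$. Consider the other $T$ pieces of level $t$ together with $Y_{t+1}$ and $Y'_{t+1}$. Each of these $T+2$ sets is, marginally, a uniformly random $w$-element subset of $V_t\setminus W_{t,i}$. Their values under $x(\cdot)$ thus have a common mean $\mu$. By \eqref{eq:hoeffding}, each deviates from $\mu$ by more than $\theta/(2T)$ with probability at most
\[
2\exp\bigl(-K\eta\theta^2/(2T^2)\bigr)=2\e^{-50\eta^2K}.
\]
By \eqref{eq:p}, none deviates with probability at least $1-p$. In that case $x(Z_t)\ge T\mu-\theta/2$, and $T\,x(Y)\le T\mu+\theta/2$ for both $Y\in\{Y_{t+1},Y_{t+1}'\}$. Both terms of level $t+1$ vanish, so $g^{t+1}(X)=g^t(X)$.

\paragraph{Condition (L2a)}
Let $f$ be the mean of $D^\star$. In mode $*$, the expected contribution of mode $0$ cancels that of $Y_s'$. Thus $f=1-\phi\cdot(1+\bar\pi)\,\beta(x(O))$, where
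\[
\bar\pi=\frac\gamma2\sum_{s=1}^TP_s,\qquad P_s(x)=\frac1M\sum_{i=1}^MH_s(x,W_{s,i})\ge0 .
\]
As an average of functions $\pi^T$, the function $\bar\pi$ satisfies the bounds of Lemma~\ref{lem:plant}. It depends only on coordinates in $Z_1\cup\dots\cup Z_T$, which is disjoint from $O$. By Lemma~\ref{lem:plant}(ii), $f$ is an objective. The probability bound in (L2a) follows from Lemma~\ref{lem:plant}(iii) and \eqref{eq:p}.

We also have $|g^\star-f|\le|\pi^T-\bar\pi|\le2\gamma T(T+1)\le T^{-3}$. Finally, $\bar\pi$ vanishes at $O$, so
\begin{equation}\label{eq:opt}
\OPT(D^\star)\ge f(O)\ge1-\e^{-1}\beta(1)\ge1-\eta .
\end{equation}

\paragraph{Sets chosen without the last level}
Fix $\W_{T-1}$ and a set $X$ of size $K$, and put $z_t=x(Z_t)$. Every argument of $h$ is at most $T$, so
\[
P_t\ge\frac T{T+1}z_t-z_{t-1}-2\theta,
\qquad\text{that is,}\qquad
z_t\le\Bigl(1+\frac1T\Bigr)(z_{t-1}+2\theta+P_t).
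\]
Since $z_0=0$ and $(1+1/T)^T\le\e$, induction gives
\begin{equation}\label{eq:ramp}
\sum_{t=1}^TP_t\ge\frac1\e\max_tz_t-2\theta T .
\end{equation}

If $\sum_{t<T}z_t\ge1/2$, then $\max_tz_t\ge1/(2T)$. Otherwise $x(V_T)\ge1/2$, and $\E[z_T]\ge Mw/(2n)\ge1/(6T)$. In this case \eqref{eq:hoeffding} and \eqref{eq:p} give
\[
\Pr[z_T<1/(7T)]\le2\exp\bigl(-2K/(42T)^2\bigr)\le p .
\]
Together with Lemma~\ref{lem:plant}(iii), this shows that $\max_tz_t\ge1/(7T)$ and $x(O)\le\eta$ both hold with probability at least $1-2p$. On that event, \eqref{eq:ramp} yields
\[
\bar\pi\ge\frac\gamma{2T}\Bigl(\frac1{7\e}-\frac1{50}\Bigr)\ge\frac\gamma{64T}\ge10\eta .
\]
Using \eqref{eq:opt}, we obtain
\begin{equation}\label{eq:bad}
f(X)=1-\frac{(1-\eta)(1+\bar\pi)}\e\le1-\frac{1+8\eta}\e\le\Bigl(1-\frac1\e\Bigr)\OPT(D^\star)-2\eta .
\end{equation}
A smaller set can be extended to a fixed set of size $K$. By monotonicity, the same upper bound holds with probability at least $1-2p$ for every fixed feasible $X$.

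\paragraph{Conclusion}
Apply Lemma~\ref{lem:chain} with $Q=2^{\sqrt n}$, so that $Qp\le2^{-T}$. It gives $u=u(\W_{T-1})$ with expected excess risk at most $8\varepsilon+6\cdot2^{-T}$. By Markov's inequality, $\exc_{D^\star}(u)\le16(\varepsilon+2^{-T})$ with probability at least $1/2$.

Given $\W_{T-1}$, the set $\dec(u)$ is independent of the last level and of $O$. The probability mass that the decoder puts on sets violating the upper bound in \eqref{eq:bad} therefore has expectation at most $2p$. With probability at least $3/4$, this mass is at most $8p\le\eta$. Some realization of $(\W_T,O)$ satisfies both events. Since $f\le1$, its instance $D^\star$ and prediction $u$ have the required properties. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}
\paragraph{The chain}
Set $M=2$, $T=w=\lfloor\sqrt{\eta K/2}\rfloor$, $\gamma=\eta/(4n^3)$, and $p=4^{-T}$. Choose $c>0$ so that $T\ge c\sqrt n$ for all large $n$. Put $Y_{T+1}=O$, and for $t\le T+1$ define
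\[
B^t(X)=\ind[\,|X|\le K\,]\sum_{s=1}^t\ind[Z_1\cup\dots\cup Z_{s-1}\subseteq X]\cdot|X\cap Y_s|,
\qquad
q(X)=\frac{|X|(3n-|X|)}{4n^2}.
\]
The chain is
\[
g^t=(1-\eta)(1-\phi)+\eta q+\gamma B^t,\qquad
g^\star=(1-\eta)\bigl(1-\phi\,\beta(x(O))\bigr)+\eta q+\gamma B^{T+1}.
\]
The functions $1-\phi$ and $1-\phi\,\beta(x(O))$ are objectives by Lemma~\ref{lem:plant} with $\pi=0$. The function $\eta q$ lies in $[0,\eta/2]$. Its marginal gains are at least $\eta/(4n)$, and its second differences equal $-\eta/(2n^2)$. Since $0\le B^t\le Tw+K\le n$, we have $0\le\gamma B^t\le\eta/(4n^2)$. Hence $\eta q+\gamma B^t$ is monotone and submodular, vanishes at $\emptyset$, and is at most $\eta$. All functions of the chain are therefore objectives.

The term of level $t+1$ is nonzero only if $|X|\le K$ and $X$ contains both pieces of level $t$. With one piece fixed, this has probability at most $(2K/n)^w\le p/2$. By Lemma~\ref{lem:plant}(iii), the factor $\beta$ changes the value at a fixed set with probability at most $2\e^{-\eta^2K/2}\le p/2$ for large $n$. Thus (L1) and (L2b) hold.

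\paragraph{The decoded set}
Let $f$ be the mean of $D^\star$. If $|X|\le K$ and $x(O)\le\eta$, then
\[
f(X)\le1-\phi(X)+\eta\le1-1/\e+2\eta .
\]
For fixed $\W_{T-1}$ and feasible $X$, the condition $x(O)\le\eta$ fails with probability at most $p$. Apply Lemma~\ref{lem:chain} with $Q=2^T$, and use Markov's inequality twice as in the previous proof. Some realization has excess risk at most $16(\varepsilon+2^{-T})$ and expected decoded value at most $1-1/\e+2\eta+4p\le1-1/\e+3\eta$.

\paragraph{The greedy algorithm}
Fix any realization. For $s\le T$ and $v\in V_s$, mode $*$ gives
\[
\Pr[v\in Y_s]=\frac w{2|V_s|}+\frac14\ind[v\in Z_s].
\]
Suppose the current set $X$ satisfies $Z_1\cup\dots\cup Z_{s-1}\subseteq X\subsetneq Z_1\cup\dots\cup Z_s$. Every remaining element lies in $V_s$. The terms of earlier levels give all of them the same marginal gain. So do the first two terms of $g^\star$, because adding one element keeps $x(O)\le1/K\le\eta$. The terms of later levels stay zero, since they require both a missing element of $Z_s$ and an element of $V_{s+1}$. The elements of $Z_s\setminus X$ therefore beat all others by $\gamma/4$.

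The greedy algorithm thus collects $Z_1,\dots,Z_T$ in order, using $2Tw\le\eta K$ steps. From then on, the remaining elements of $O$ beat all others by at least $\gamma$, because of the last term of $B^{T+1}$ and because $\beta$ is nonincreasing. The output $X$ has $x(O)\ge1-\eta$, so
\[
f(X)\ge(1-\eta)\bigl(1-\e^{-x(O)}\beta(x(O))\bigr)\ge(1-\eta)(1-2\eta)\ge1-3\eta .
\]
At temperature $\tau\le n^{-4}$, \textsc{Smoothed Greedy} departs from this order with probability at most $nK\e^{-\gamma/(4\tau)}\le n^2\e^{-\eta n/16}\le\eta$ for large $n$. Its expected value is therefore at least $1-4\eta$. \qed

\end{document}
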